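\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\gd}{\mathrm{gd}}
\newcommand{\ridge}{\mathrm{ridge}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Path}{Path}
\DeclareMathOperator{\row}{row}

\title{Risk Comparisons Beyond Linear Regression:\\
Early Stopping Dominates Regularized Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear regression, early-stopped \emph{gradient descent} (GD) is known to dominate ridge regression instance by instance. We show that it dominates regularized \emph{empirical risk minimization} (ERM) in general, and not only in linear regression. We consider Gaussian multi-index models, which include linear, logistic and multiclass regression, under a spectrum condition that excludes benign overfitting. The competitor may use \emph{any smooth nondegenerate loss}, \emph{any penalty}, and \emph{any data-driven regularization strength}. Neither the loss nor the penalty has to be convex.

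We obtain three results. First, we determine up to constants the best error that regularized ERM can attain on a given problem in a typical orthonormal basis. It is the rate of rescaled ridge regression, and a loss and penalty can beat it only in an exponentially small fraction of bases. Second, least-squares GD with a rescaled output attains this rate in every basis, so it dominates all of these methods. Third, the gap can be polynomial. For eigenvalues $j^{-a}$ there are problems on which GD has error $\widetilde O(1/n)$, while the best of exponentially many losses and penalties has error $\Omega(n^{-2a/(1+2a)})$.
\end{abstract}

\section{Introduction}

The usual way to design a learning method is to choose a loss, choose a penalty, and minimize a tuned combination of the two. A different way is to run \emph{gradient descent} (GD) with no penalty and stop early. \citet{wu2026} compared the two approaches in well-specified linear regression, for the squared loss and the squared Euclidean penalty. They proved that GD is within a constant factor of ridge regression on every problem, and polynomially better on some. \citet{kim2026} extended the comparison to all monotone spectral filters.

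These results leave open whether the weakness belongs to ridge regression or to explicit regularization itself. A better penalty might close the gap. So might a better loss, particularly when the labels are not linear in the covariates. The analyses above cannot decide this, since they work from closed-form expressions for the estimators. For that reason \citet{wu2026} list comparisons beyond linear regression as an open direction, and mention logistic regression and the Lasso.

This paper compares GD with regularized \emph{empirical risk minimization} (ERM) over all smooth losses and all penalties at once. One qualification cannot be avoided. A penalty can encode the answer, for example by being finite only at the true parameter. We therefore let the designer know the eigenvalues of the covariance, the coordinates of the signal in its eigenbasis, and the label distribution. We withhold only the orientation of the eigenbasis, and ask for how many orientations the design succeeds. The error of GD does not depend on the orientation.

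\begin{table}[t]
\centering
\caption{Instance-wise comparisons of GD with explicit regularization.}
\label{tab:summary}
\smallskip
\begin{tabular}{lll}
\toprule
 & \citet{wu2026} & this work\\
\midrule
labels & linear & multi-index\\
loss & squared & smooth and nondegenerate\\
penalty & squared Euclidean norm & arbitrary\\
regularization strength & deterministic & any function of the data\\
covariates & subgaussian, any spectrum & Gaussian, Assumption~\ref{as:spectrum}\\
orientations & all & all but an exponentially small fraction\\
dominating method & GD & GD with rescaled output\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
We first \textbf{determine the instance-wise rate of the best regularized ERM}. To each problem we attach an explicit number $\Delta$, the optimal bias--variance tradeoff of ridge regression followed by a rescaling. For any loss and penalty, the probability of an error below a small multiple of $\Delta$ is $O(\sqrt n)\,e^{-\Omega(n\Delta)}$, over the orientation and the data (Theorem~\ref{thm:lower}). The bound does not involve the dimension. A quadratic loss with a quadratic penalty attains the rate $\Delta$.

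Second, we show that \textbf{GD dominates regularized ERM} (Theorem~\ref{thm:dominance} and Table~\ref{tab:summary}). Here GD is run on the squared loss, whatever the label model is, and its output is rescaled. Omitting the rescaling costs at most a factor $\log^2n$. For rotation-equivariant competitors, such as $\ell_2$-regularized logistic regression, no orientation has to be excluded.

Third, we show that \textbf{no loss and penalty escape saturation} (Corollary~\ref{cor:power}). Under capacity and source conditions, the worst-case rate of regularized ERM stops improving at source exponent one. The rate of GD keeps improving.

Since GD beats our lower bound, that bound cannot come from information theory. It comes from a consistency requirement. A penalty ranks two parameters in the same way on every dataset, and an estimator that is too accurate too often would have to rank some pair in both ways.

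\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For a positive semi-definite $M$ and a vector or matrix $W$, let $\|W\|_M^2=\tr(W^\top MW)$. Unless stated otherwise, the constants hidden in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on the numbers $K$ and $m$ introduced below. All functions are Borel measurable.

\section{Preliminaries}

\paragraph{Multi-index models.}
Let $x\sim\mathsf N(0,\Sigma)$ in $\R^d$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d>0$, and we put $\lambda_j=0$ for $j>d$. The label depends on $x$ through $m$ linear features:
\[
z=W^{*\top}x,\qquad y\mid x\sim p(\cdot\mid z),\qquad W^*\in\R^{d\times m},\qquad W^{*\top}\Sigma W^*=I_m .
\]
The \emph{link} $p$ is arbitrary. The last condition fixes coordinates on $\R^m$, so the signal strength is part of the link. We identify a problem with the law $\mu$ of $(x,y)$ and measure the error of $W\in\R^{d\times m}$ by
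\[
\err_\mu(W):=\|W-W^*\|_\Sigma^2 .
\]
In linear regression this is the excess risk. In logistic regression it is proportional to the mean squared error of the log-odds. The data are $n$ independent copies $(x_i,y_i)$ of $(x,y)$. The matrix $X\in\R^{n\times d}$ has rows $x_i^\top$, and $\hS=X^\top X/n$.

For $Q$ in the orthogonal group $O(d)$, let $\mu_Q$ be the law of $(Qx,y)$. This is the same problem in another basis, with covariance $Q\Sigma Q^\top$ and parameter $QW^*$. The covariance and the signal rotate together, so their alignment is preserved.

\paragraph{Algorithms.}
An \emph{estimator} is a function of the data and of independent randomness. We compare the following ones.
\begin{itemize}
\item \textbf{Regularized ERM.} A \emph{loss} is a function $\ell(y,u)$ of a label and a vector $u\in\R^m$. A \emph{penalty} is any function $R:\R^{d\times m}\to\R\cup\{\infty\}$. Put $L(W)=\frac1n\sum_i\ell(y_i,W^\top x_i)$ and
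\[
\Path(\ell,R):=\big\{W:\ R(W)<\infty,\ \text{and}\ L(W)\le L(W')\ \text{whenever}\ R(W')\le R(W)\big\}.
\]
A \emph{regularized ERM} is an estimator that always lies in $\Path(\ell,R)$, for a pair $(\ell,R)$ fixed before the data are seen. The path contains every minimizer of $L+\lambda R$ for every $\lambda>0$, and every minimizer of $L$ over a sublevel set of $R$. Thus the strength $\lambda$ and the tie-breaking rule may depend on the data in any way.
\item \textbf{Gradient descent.} Encode the labels as vectors $T(y)\in\R^m$, and let $Y\in\R^{n\times m}$ have rows $T(y_i)^\top$. With stepsize $\eta$,
\[
W^\gd_0=0,\qquad W^\gd_{t+1}=W^\gd_t-\frac\eta nX^\top(XW^\gd_t-Y).
\]
\item \textbf{Ridge regression} is $W^\ridge_\kappa=(\hS+\kappa I)^{-1}X^\top Y/n$.
\end{itemize}
A loss can rescale the predictions, so we let GD and ridge regression do the same. Their \emph{rescaled} versions output $W^\gd_tS$ and $W^\ridge_\kappa S$, where the hyperparameter $S\in\R^{m\times m}$ is a scalar when $m=1$.

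Fix $K\ge1$. We use three assumptions.

\begin{assumption}[spectrum]\label{as:spectrum}
$\sum_{j>2n}\lambda_j\le Kn\lambda_{2n}$.
\end{assumption}

Every spectrum satisfies this when $d\le Kn$. In any dimension, it holds with a constant $K$ for the spectra $j^{-a}$ and $a^{-j}$, where $a>1$. If $\lambda_{2n}<\lambda_1$, it follows from the condition of fast and continuous decay under which \citet{wu2026} compare GD with SGD. It excludes the long flat tails that produce benign overfitting \citep{bartlett2020}.

\begin{assumption}[conditions for the lower bound]\label{as:loss}
For each $y$, the function $\ell(y,\cdot)$ has a $K$-Lipschitz gradient. The random vector $\psi=-\nabla\ell(y,z)$ satisfies $\E\psi\psi^\top\succeq I/K$ and $\E\exp(\|\psi\|^2/K)\le2$.
\end{assumption}

The lower bound on $\E\psi\psi^\top$ says that the loss sees some noise. It plays the role of the bounded signal-to-noise ratio in \citet{wu2026}. With a suitable $K$, the assumption covers the squared, Huber, Cauchy and Tukey losses in linear regression with Gaussian noise, and the cross-entropy loss in logistic regression with $m+1$ classes. It also covers $(y-f(u))^2$ for bounded noisy labels, if $f$ and its first two derivatives are bounded and $\E\nabla f(z)\nabla f(z)^\top\succ0$. In this example $W$ is the first layer of a neural network and $f$ is the rest of it. The loss need not match the link.

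\begin{assumption}[conditions for the upper bounds]\label{as:label}
$\E[z\,T(y)^\top]=I_m$ and $\E\|T(y)\|^4\le K$.
\end{assumption}

For linear and logistic regression, $T(y)$ is a multiple of $y$. For multiclass logistic regression it is a linear image of the one-hot label. It is enough to know $T$ up to an invertible matrix, which $S$ absorbs. That least squares recovers the index under a Gaussian design goes back to \citet{brillinger1982}; see \citet{li1991} for several indices.

\paragraph{The benchmark.}
For $\kappa>0$, define the ridge filter and the effective dimension
\[
\Phi_\kappa:=\Sigma(\Sigma+\kappa I)^{-1},\qquad D(\kappa):=\sum_j\min\{1,\lambda_j/\kappa\}^2 .
\]
All our results are stated in terms of
\begin{equation}\label{eq:Delta}
\Delta:=\inf_{\kappa>0,\ S\in\R^{m\times m}}\Big\{\|W^*-\Phi_\kappa W^*S\|_\Sigma^2+\|S\|_F^2\,\frac{D(\kappa)}n\Big\}.
\end{equation}
For $S=I$ the two terms have the form of the bias and the variance of ridge regression \citep{tsigler2023}. The value of $\Delta$ is the same for all $\mu_Q$. One can read $n\Delta$ as the number of parameters that optimally tuned ridge regression effectively fits.

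\section{GD dominates regularized ERM}

\paragraph{A lower bound for every loss and penalty.}
The next theorem is our main result. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}[a lower bound for regularized ERM]\label{thm:lower}
There is $c\ge1$, depending only on $K$ and $m$, such that the following holds. Let $\mu$ and $\ell$ satisfy Assumptions~\ref{as:spectrum} and~\ref{as:loss}. Let $R$ be any penalty and $\hat W$ any estimator. Draw $Q$ from the Haar measure on $O(d)$, and then draw the data from $\mu_Q$. Then
\[
\Pr\Big(\hat W\in\Path(\ell,R)\ \text{ and }\ \err_{\mu_Q}(\hat W)\le\Delta/c\Big)\le c\sqrt n\,\exp(-n\Delta/c).
\]
If the condition $\hat W\in\Path(\ell,R)$ is replaced by ``$R(\hat W)<\infty$ and $\hat W$ minimizes $L+R$'', the bound holds without the factor $\sqrt n$.
\end{theorem}

The loss, the penalty and the estimator may all depend on $\mu$ and $n$. They may not depend on $Q$.

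The idea of the proof is as follows. A very accurate estimate has left unfitted the noise in about $n\Delta$ directions. Rotating it slightly toward that noise lowers the empirical loss. The rotation also has to move the signal, and the bias term in \eqref{eq:Delta} supplies a direction in which this is cheap. The rotated point is the same parameter seen from a nearby orientation. If the estimator is accurate there too, it has rejected a parameter with smaller loss, so it must have found one with smaller penalty. By concentration of measure, a set of accurate outcomes that is not exponentially small contains pairs for which this strict decrease is impossible.

The exponent cannot be improved in general. Take linear regression with unit Gaussian noise, $\Sigma=I$ and $2\le d\le n/16$, so that $n\Delta\asymp d$. Constrain least squares to a maximal $C\sqrt{d/n}$-separated subset of the unit sphere, with $C$ a large constant. For $0<\epsilon<1$, a volume comparison shows that this set has a point within $\epsilon\sqrt{d/n}$ of $QW^*$ with probability at least $(\epsilon/C')^d$, for another constant $C'$. Least squares then selects that point with probability at least $1/2$.

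\paragraph{Upper bounds for GD and ridge regression.}
The next theorem is proved in Appendix~\ref{app:upper}. As in \citet{wu2026}, the hyperparameters are tuned to the problem. They do not depend on its orientation.

\begin{theorem}[upper bounds]\label{thm:upper}
There is $c\ge1$, depending only on $K$ and $m$, such that under Assumptions~\ref{as:spectrum} and~\ref{as:label} and for $n\ge c$, each of the following holds with probability at least $0.99$ for suitable deterministic hyperparameters:
\[
\text{\rm(i)}\ \ \err_\mu(W^\gd_tS)\le c\Delta,\qquad
\text{\rm(ii)}\ \ \err_\mu(W^\gd_t)\le c\Delta\log^2n,\qquad
\text{\rm(iii)}\ \ \err_\mu(W^\ridge_\kappa S)\le c\Delta .
\]
In {\rm(iii)} one can take either $S=0$, or $S=B^{-1}$ with $0\prec B\preceq I$.
\end{theorem}

The estimator $W_\kappa^\ridge B^{-1}$ minimizes $L+R$ for
\[
\ell(y,u)=\tfrac12u^\top Bu-u^\top T(y),\qquad R(W)=\tfrac\kappa2\tr(WBW^\top).
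\]
If $T(y)$ is subgaussian and $\E\operatorname{Cov}(T(y)\mid z)\succ0$, this loss satisfies Assumption~\ref{as:loss} with a constant that depends only on the link and on $T$. For such links, Theorems~\ref{thm:lower} and~\ref{thm:upper}(iii) match once $n\Delta$ exceeds a constant. In this sense $\Delta$ is the rate of the best regularized ERM.

\paragraph{GD is no worse than any regularized ERM.}
Because the probability in Theorem~\ref{thm:lower} is so small, we can let an oracle choose among many methods after seeing the data and the true parameter.

\begin{theorem}[GD is no worse than regularized ERM]\label{thm:dominance}
There is $c\ge1$, depending only on $K$ and $m$, such that the following holds. Let $\mu$ satisfy Assumptions~\ref{as:spectrum} and~\ref{as:label}, let $n\ge c$, and tune GD as in Theorem~\ref{thm:upper}(i). Let $\hat W_1,\dots,\hat W_N$ be regularized ERMs with arbitrary penalties and with losses satisfying Assumption~\ref{as:loss}. Then for every $Q$ outside a set of Haar measure at most $\exp(-n\Delta/c)$, with probability at least $0.98$ over data from $\mu_Q$,
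\[
\err_{\mu_Q}(W_t^\gd S)\le c\Big(\min_{j\le N}\err_{\mu_Q}(\hat W_j)+\frac{\log(nN)}n\Big).
\]
If each $\hat W_j$ minimizes $L+R$ for its own loss and penalty, then $\log(nN)$ can be replaced by $\log(2N)$. If each $\hat W_j$ is rotation equivariant, the conclusion holds for every $Q$.
\end{theorem}

\begin{proof}
GD is rotation equivariant, so Theorem~\ref{thm:upper}(i) applies to every $\mu_Q$ with the same hyperparameters. Let $c_1$ be the constant of Theorem~\ref{thm:lower} and let $c_2$ be large. If $n\Delta\le c_2\log(nN)$, Theorem~\ref{thm:upper}(i) alone gives the claim.

Otherwise a union bound shows that $\min_j\err_{\mu_Q}(\hat W_j)\le\Delta/c_1$ has probability at most $\pi:=\exp(-n\Delta/(2c_1))\le10^{-4}$. By Markov's inequality, its conditional probability given $Q$ is at most $\sqrt\pi\le0.01$ outside a set of measure $\sqrt\pi$. Combine this with Theorem~\ref{thm:upper}(i).

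The second statement follows in the same way from the second bound of Theorem~\ref{thm:lower}. For equivariant estimators the conditional probability does not depend on $Q$.
\end{proof}

Some additive term is necessary. For $d=m=1$, a penalty that is finite only at $\pm W^*$ leaves just a sign to be estimated.

The cost $\log N$ also accounts for further trained parameters. If a network has an intercept or upper layers stored in $s$ bits, each of their $2^s$ values defines a loss and a penalty for the first layer. Provided these losses satisfy Assumption~\ref{as:loss}, training them helps only when $s+\log n\gtrsim n\Delta$.

\paragraph{Posterior distributions.}
Theorem~\ref{thm:lower} allows random and highly irregular penalties, so it also limits the contraction of posteriors.

\begin{corollary}[a lower bound for posteriors]
In the setting of Theorem~\ref{thm:lower}, suppose that $\ell$ is bounded below. Let $\Pi$ be any prior and let $\beta>0$. The posterior proportional to $e^{-\beta L}\,d\Pi$ gives the set $\{W:\err_{\mu_Q}(W)\le\Delta/c\}$ expected mass at most $c\exp(-n\Delta/c)$.
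\end{corollary}

\begin{proof}
We use the Gumbel process of \citet{maddison2014}. Draw $W_1,W_2,\dots$ independently from $\Pi$, and let $t_1<t_2<\cdots$ be the arrival times of an independent unit-rate Poisson process. The point $W_j$ with the smallest $t_je^{\beta L(W_j)}$ is a sample from the posterior. It minimizes $L+R$ for $R(W)=\beta^{-1}\log\inf\{t_j:W_j=W\}$. Apply Theorem~\ref{thm:lower} conditionally on $R$.
\end{proof}

\section{Exact rates under capacity and source conditions}

We now show that the dominance is strict. Fix a link satisfying Assumption~\ref{as:label}, and fix $a>1$ and $r>1$. Let $d\ge n$, and let $\mathbb P_{a,r}$ consist of the problems on $\R^d$ with this link and with
\[
\lambda_j=j^{-a}\quad(j\le d),\qquad \|\Sigma^{-r}W^*\|_\Sigma\le\sqrt m\,(2m)^{ar}.
\]
The radius is only a convenient constant. This class is closed under rotations, so the following statement needs no random orientation. Its proof is in Appendix~\ref{app:power}.

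\begin{corollary}[every regularized ERM saturates]\label{cor:power}
There is $c$, depending only on $a,r,K,m$, such that the following holds for $n\ge c$.
\begin{enumerate}
\item On every $\mu\in\mathbb P_{a,r}$, tuned GD has error at most $cn^{-\frac{2ar}{1+2ar}}$, and tuned ridge regression has error at most $cn^{-\frac{2a}{1+2a}}$, each with probability at least $0.99$.
\item Let $\hat W_1,\dots,\hat W_N$ be regularized ERMs with losses satisfying Assumption~\ref{as:loss}, where $\log N\le n^{\frac1{1+2a}}/c$. Then there is $\mu\in\mathbb P_{a,r}$ on which, with probability at least $0.98$ and for a suitable stopping time,
\[
\min_{j\le N}\err_\mu(\hat W_j)\ge\frac1c\,n^{-\frac{2a}{1+2a}}
\qquad\text{and}\qquad
\err_\mu(W_t^\gd)\le c\,\frac{(\log n)^{1/a}}n .
\]
\end{enumerate}
\end{corollary}

The best worst-case rate of regularized ERM over $\mathbb P_{a,r}$ is therefore $n^{-2a/(1+2a)}$ for every $r>1$, and no such method is minimax optimal. This includes maximum likelihood for a well-specified logistic model, with any penalty. For $a$ near one, the separation in the second part is close to $n^{-2/3}$ against $n^{-1}$.

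\section{Additional related works}

\paragraph{Statistical dominance.}
Instance-wise comparisons with ridge regression were made by \citet{dhillon2013} for principal component regression in fixed design, and by \citet{ali2019} for gradient flow. The closest works are \citet{wu2026} and \citet{kim2026}. The latter gives tight bounds for GD and shows that principal component regression dominates all monotone spectral filters. Both papers concern linear models and estimators that are linear in the labels. Both cover spectra that we exclude. Our Lemma~\ref{lem:deviation} is a version, for nonlinear links, of the effective variance bound of \citet[Theorem 4.3]{wu2026}. The main novelty here is the lower bound.

\paragraph{Saturation.}
The saturation of ridge regression is classical \citep{bauer2007}, and \citet{li2023} proved the lower bound for kernel ridge regression. It can be avoided by a penalty aligned with the covariance \citep{natterer1984}. Gradient flow itself minimizes a quadratic penalty built from $\hS$ \citep{ali2019}. Corollary~\ref{cor:power} shows that some information about the orientation is indispensable.

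\paragraph{Limits of regularized ERM.}
In the proportional limit, optimal convex losses and the limits of convex penalties have been studied by \citet{bean2013}, \citet{taheri2021}, \citet{celentano2022} and \citet{tan2026}. \citet{bellec2017} gives finite-sample lower bounds for least squares with a given convex penalty. Theorem~\ref{thm:lower} is non-asymptotic, needs no convexity, and tracks the alignment between signal and covariance.

In stochastic convex optimization, \citet{dauber2020} and \citet{sekhari2021} construct special problems on which no fixed regularizer explains or matches SGD. Our separation takes place in standard statistical models and comes with a comparison on each instance. \citet{ng2004} shows that rotation-equivariant methods lose to the Lasso when the signal is sparse in a known basis. Such bases lie in our exceptional set.

\paragraph{Techniques.}
Our exchange step is the revealed-preference argument behind cyclical monotonicity \citep{rochet1987}. The conditioning in Lemma~\ref{lem:large} is modeled on the parametrization of monotone sets by \citet{minty1962}. Lemma~\ref{lem:small} uses concentration on the rotation group \citep{gromov1983}.

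\section{Concluding remarks}

In a typical basis, the freedom to choose a smooth loss and an arbitrary penalty gains only a constant factor over rescaled ridge regression. Early stopping does at least as well and can do polynomially better. Several questions remain.

\paragraph{Nonsmooth losses and other designs.}
Our constants depend on the smoothness of the loss and on $m$, so the hinge loss, the absolute loss and wide networks are not covered. We also do not treat non-Gaussian covariates or spectra that violate Assumption~\ref{as:spectrum}. For such spectra an accurate estimate can interpolate the data, and its residuals need not be close to the true ones.

\paragraph{GD on other losses.}
The dominating method here is GD on the squared loss. We make no claim about GD run on the competitor's own loss.

\paragraph{Data-dependent regularizers.}
Dropout and penalties built from a pilot estimate fall outside our definition. It would be useful to know which of them can match early stopping.

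\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Standard facts.}
Besides Bernstein's inequality we use two results.
\begin{itemize}
\item[(F1)] Let $Z$ be an $n\times p$ standard Gaussian matrix, $A$ a fixed matrix, and $u\ge0$. Each of the bounds $\|ZA\|\le\|A\|_F+(\sqrt n+u)\|A\|$ and $\min_{\|\alpha\|=1}\|Z\alpha\|\ge\sqrt n-\sqrt p-u$ holds with probability at least $1-e^{-u^2/2}$ \citep{gordon1985,davidson2001}.
\item[(F2)] If two subsets of $SO(p)$, $p\ge3$, are at Frobenius distance at least $\varepsilon$, then one of them has Haar measure at most $2\exp(-c_0p\varepsilon^2)$, for a universal $c_0>0$ \citep[see][Theorem 5.17]{meckes2019}.
\end{itemize}

\paragraph{Notation.}
By conditioning on its internal randomness, we may take the estimator to be deterministic. We may also take $\Sigma$ to be diagonal. Draw $(X,\mathbf y)$ from $\mu$ and draw $Q$ independently, so that $(XQ^\top,\mathbf y)$ is a sample from $\mu_Q$. We call $(X,\mathbf y,Q)$ an \emph{outcome}, and we write
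\[
W:=Q^\top\hat W(XQ^\top,\mathbf y).
\]
From now on $L$ is the empirical loss on $(X,\mathbf y)$. The output then has error $\|W-W^*\|_\Sigma^2$, empirical loss $L(W)$, and penalty $R(QW)$.

Write $X=Z\Sigma^{1/2}$ and $\Theta=\Sigma^{1/2}W^*$, so that $\Theta^\top\Theta=I_m$. The matrix $Z_\perp=Z(I-\Theta\Theta^\top)$ is independent of $(Z\Theta,\mathbf y)$.

Let $\gamma\in(0,1/2)$ be small in terms of $K$ and $m$. \emph{Hidden constants, and the constants denoted by $c$ in this appendix, do not depend on $\gamma$.} Put
\[
\delta:=\gamma^2\sqrt{\Delta/m},\qquad k:=n\delta^2 .
\]
Taking $S=0$ in \eqref{eq:Delta} gives $\Delta\le m$. Taking $S=I$ and $\kappa\to0$ gives $\Delta\le md/n$. Hence $k<\min\{n,d\}$. We may assume that $k$, and so $n$, exceeds a large constant, since otherwise the claimed bounds exceed one.

By continuity, $D(\kappa)=k$ for some $\kappa$. Dividing $x$ by $\sqrt\kappa$ and multiplying all parameters by $\sqrt\kappa$, we may assume that $\kappa=1$. Let $\varphi$ be the diagonal matrix with entries $\varphi_j=\min\{1,\lambda_j\}$, so that $\sum_j\varphi_j^2=k$. For a vector $u$, put
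\[
\|u\|_*:=\max\{\|u\|,\ \|u\|_\Sigma,\ \|u\|_{\Sigma^{-1}}\}.
\]

\subsection{Basic lemmas}

When $d\gg n$, a parameter with small error can have a large in-sample error. The first lemma shows that an estimator that does not know $Q$ cannot find such a parameter.

\begin{lemma}[in-sample error]\label{lem:insample}
With probability $1-O(e^{-cn})$, we have $\|X(W-W^*)\|_F\lesssim\sqrt n\,\|W-W^*\|_\Sigma$.
\end{lemma}

\begin{proof}
If $d\le2n$, then $\|Z\|\lesssim\sqrt n$ by (F1). So let $d>2n$.

Given the outcome, let $O$ be Haar distributed among the orthogonal matrices that fix the row space $\row(X)$ pointwise. Replacing $Q$ by $QO$ preserves the law of the outcome and does not change $XQ^\top$. It therefore replaces $W$ by $O^\top W$. The columns of $O^\top W$ lie in the sum of $\row(X)$ and a uniformly random $m$-dimensional subspace of $\ker X$. Given $X$, this sum has the law of $\row(X)$ plus the span of $m$ independent standard Gaussian vectors. Condition on these vectors and add the columns of $W^*$. It now suffices to show, for a fixed subspace $\mathcal U$ of dimension at most $2m$, that with probability $1-O(e^{-cn})$,
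\[
\|Xw\|\lesssim\sqrt n\,\|w\|_\Sigma\qquad\text{for all }w=X^\top\alpha-u\text{ with }\alpha\in\R^n,\ u\in\mathcal U .
\]

Let the subscripts $1$ and $2$ denote the first $2n$ coordinates and the remaining ones. By (F1) and Assumption~\ref{as:spectrum}, with the required probability, for all $\alpha$ and all $u\in\mathcal U$,
\[
\|Z_1\|\lesssim\sqrt n,\quad
\|X_2\|^2\lesssim n\lambda_{2n},\quad
\|X_2u_2\|\lesssim\sqrt n\|u_2\|_{\Sigma_2},\quad
\|Z_1^\top\alpha-\Sigma_1^{-1/2}u_1\|\gtrsim\sqrt n\|\alpha\| .
\]
For the last bound, project orthogonally to all the vectors $\Sigma_1^{-1/2}u_1$. This leaves a Gaussian matrix with $n$ columns and at least $2n-2m$ rows.

Since $\Sigma_1^{1/2}w_1=\Sigma_1(Z_1^\top\alpha-\Sigma_1^{-1/2}u_1)$, we get $\lambda_{2n}\sqrt n\|\alpha\|\lesssim\|w\|_\Sigma$. It follows that $\|u_2\|_{\Sigma_2}\le\|w\|_\Sigma+\sqrt{\lambda_{2n}}\|X_2\|\|\alpha\|\lesssim\|w\|_\Sigma$. Therefore
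\[
\|Xw\|\le\|Z_1\|\|w\|_\Sigma+\|X_2\|^2\|\alpha\|+\|X_2u_2\|\lesssim\sqrt n\,\|w\|_\Sigma .\qedhere
\]
\end{proof}

Our rotations involve a signal direction $v$ and a noise direction $\zeta$. The signal direction is a dual certificate for \eqref{eq:Delta}.

\begin{lemma}[signal direction]\label{lem:signal}
There are a deterministic $v\in\R^d$ and a deterministic unit vector $b\in\R^m$ with
\[
W^{*\top}v=\delta b,\qquad\|W^{*\top}\Sigma v\|\le2\gamma^2\delta,\qquad\|v\|_*\le2\gamma^2 .
\]
\end{lemma}

\begin{proof}
Let $\Phi=\Phi_1$. For $\kappa=1$, the objective in \eqref{eq:Delta} is a sum over the columns of $S$. Hence some column $\theta$ of $\Theta$ satisfies
\[
\rho:=\min_{s\in\R^m}\big\{\|\theta-\Phi\Theta s\|^2+\delta^2\|s\|^2\big\}\ge\Delta/m=\delta^2/\gamma^4 .
\]
Let $s$ be the minimizer and let $r=\theta-\Phi\Theta s$. The normal equations read $\Theta^\top\Phi r=\delta^2s$. They give
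\[
\theta^\top r=\|r\|^2+\delta^2\|s\|^2=\rho,\qquad\|\Theta^\top\Phi r\|\le\delta\sqrt\rho\le\gamma^2\rho .
\]
Thus $\rho':=\|\Theta^\top(I-\Phi)r\|\ge\rho/2$. Take $v=(\delta/\rho')\Sigma^{1/2}(\Sigma+I)^{-1}r$. Then
\[
W^{*\top}v=(\delta/\rho')\Theta^\top(I-\Phi)r,\qquad W^{*\top}\Sigma v=(\delta/\rho')\Theta^\top\Phi r,
\]
which gives the first two claims. Finally, $\|v\|_*\le\delta\|r\|/\rho'\le2\delta/\sqrt\rho\le2\gamma^2$.
\end{proof}

\paragraph{Two cases.}
Since $k<n$, we have $\lambda_{2n}<1$. Assumption~\ref{as:spectrum} then gives
\[
\sum_{j>2n}\varphi_j^2\le Kn\lambda_{2n}^2\le\frac K2\sum_{j\le2n}\varphi_j^2 .
\]
So $\sum_{j\le2n}\varphi_j^2\ge2k/(K+2)$, and one of the following cases occurs. In each we choose a set $J$ of coordinates.
\begin{itemize}
\item \emph{Case I: large eigenvalues.} The set $J:=\{j:\lambda_j\ge1\}$ has at least $k/(K+2)$ elements.
\item \emph{Case II: small eigenvalues.} Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues $\lambda_j\in(0,1)$ with $j\le2n$. Then $k':=\sum_i\sigma_i^2\ge k/(K+2)$. Let $p$ be an index $i$ that maximizes $i\sigma_i$, and put $\Lambda:=p\sigma_p$ and
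\[
J:=\{j\le2n:\ k'/(4\Lambda)<\lambda_j<1\}.
\]
\end{itemize}
In Case II, for every $\tau>0$,
\[
\sum_{i:\sigma_i\le\tau}\sigma_i^2\le\int_0^\infty\min\{\tau,\Lambda/s\}^2\,ds=2\tau\Lambda .
\]
Taking $\tau=k'/(4\Lambda)$ gives $\sum_{j\in J}\varphi_j^2\ge k'/2$. Taking $\tau=1$ gives $\Lambda\ge k'/2$. Also $\Lambda^2=p\cdot p\sigma_p^2\le pk$. We record that in Case II,
\begin{equation}\label{eq:Lambda}
k\lesssim\Lambda\le p,\qquad\sqrt{k/p}\le k/\Lambda .
\end{equation}
In both cases, $k_J:=\sum_{j\in J}\varphi_j^2$ satisfies $k\lesssim k_J\le k$.

\paragraph{The noise direction.}
Let $\Gamma:=\Sigma^{-1/2}\varphi^2/\sqrt k$. Since $\varphi_j\le\min\{1,\sqrt{\lambda_j},\lambda_j\}$,
\begin{equation}\label{eq:Gamma}
\|\Gamma\nu\|_*\le\|\varphi\nu\|/\sqrt k\qquad\text{for all }\nu .
\end{equation}
Let $\R^J$ be the space of vectors supported on $J$, and define
\[
\cM:=\big\{\nu\in\R^J:\ \Theta^\top\nu=0,\ \ \Theta^\top\varphi^2\nu=0,\ \ W^{*\top}\Gamma\nu=0,\ \ v^\top\Gamma\nu=0\big\}.
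\]
Its orthogonal complement $\cM'$ in $\R^J$ has dimension at most $3m+1$. We write $P$ with a subscript for an orthogonal projection. Let $\Psi\in\R^{n\times m}$ have rows $-\nabla\ell(y_i,W^{*\top}x_i)^\top$, and define
\[
G:=\frac1nX^\top\Psi,\qquad\omega:=\frac{\Psi b}{\|\Psi b\|},\qquad\xi:=P_{\cM}Z^\top\omega,\qquad\zeta:=\Gamma\xi .
\]
If $\Psi b=0$, let $\omega$ be a fixed unit vector. Note that $G=-\nabla L(W^*)$, and that $\Psi$ and $\omega$ are functions of $(Z\Theta,\mathbf y)$. Given $(Z\Theta,\mathbf y)$, the vector $\xi=P_{\cM}Z_\perp^\top\omega$ is standard Gaussian in $\cM$.

\begin{lemma}[typical data]\label{lem:typical}
With probability $1-O(e^{-ck})$, all of the following hold.
\begin{itemize}
\item[(a)] $\sqrt n\lesssim\|\Psi b\|\le\|\Psi\|_F\lesssim\sqrt n$. Also $\|Xu\|\lesssim\sqrt n\|u\|_\Sigma$ for every $u$ in the span of $v$, the columns of $W^*$, and the first $\min\{2n,d\}$ coordinate vectors.
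\item[(b)] $k_J/4\le\|\varphi\xi\|^2\le2k$.
\item[(c)] $\|G^\top v\|\lesssim\gamma^2\delta$, and $\|G^\top\Gamma\nu\|\lesssim\delta\|\varphi\nu\|/\sqrt k$ for every $\nu\in\cM$.
\item[(d)] $\zeta^\top Gb\gtrsim\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from Assumption~\ref{as:loss}, Bernstein's inequality and (F1). For (b), $\|\varphi\xi\|^2$ is a weighted sum of independent $\chi^2_1$ variables. The weights lie in $[0,1]$ and their sum lies in $[k_J-3m-1,k_J]$, so Bernstein's inequality applies.

Now condition on $(Z\Theta,\mathbf y)$. For a fixed $h\in\R^n$, the vector $Z_\perp^\top h$ is centered Gaussian with covariance at most $\|h\|^2I$. Apply this to the columns of $\Psi$ and to $\omega$. With probability $1-O(e^{-ck})$,
\[
\|\varphi Z_\perp^\top\Psi\|_F\le2\sqrt k\|\Psi\|_F,\qquad
\|\Psi^\top Z_\perp\Sigma^{1/2}v\|\le\sqrt k\|\Psi\|_F\|v\|_\Sigma,\qquad
\|P_{\cM'}Z_\perp^\top\omega\|\le\sqrt{k_J}/4 .
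\]
We have $Xv=XW^*(W^{*\top}\Sigma v)+Z_\perp\Sigma^{1/2}v$. So (a) and Lemma~\ref{lem:signal} give
\[
\|G^\top v\|\lesssim\gamma^2\delta+\gamma^2\sqrt{k/n}=2\gamma^2\delta .
\]
For $\nu\in\cM$ we have $X\Gamma\nu=Z_\perp\varphi^2\nu/\sqrt k$. Hence $\|G^\top\Gamma\nu\|\lesssim\|\varphi\nu\|/\sqrt n$, which completes (c). Finally, $\varphi^2\xi\in\cM\oplus\cM'$, so
\[
\zeta^\top Gb=\frac{\|\Psi b\|}{n\sqrt k}\Big(\|\varphi\xi\|^2+\langle P_{\cM'}Z_\perp^\top\omega,\varphi^2\xi\rangle\Big)\ge\frac{\|\Psi b\|}{n\sqrt k}\cdot\frac{k_J}8\gtrsim\delta .\qedhere
\]
\end{proof}

\subsection{The exchange argument}

We treat the two statements of Theorem~\ref{thm:lower} together, as the \emph{path version} and the \emph{minimizer version}. Call an outcome a \emph{success} if
\begin{itemize}
\item the output lies on the path (respectively, is a minimizer with finite penalty);
\item $\|W-W^*\|_\Sigma\le\gamma^2\delta$;
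\item the conclusions of Lemmas~\ref{lem:insample} and~\ref{lem:typical} hold.
\end{itemize}
For a success, Lemmas~\ref{lem:insample} and~\ref{lem:signal}, \eqref{eq:Gamma} and the Cauchy--Schwarz inequality give, for all $\nu\in\cM$,
\begin{equation}\label{eq:success}
\|X(W-W^*)\|_F\lesssim\gamma^2\delta\sqrt n,\qquad
\|W^\top v-\delta b\|\le\gamma^2\delta,\qquad
\|W^\top\Gamma\nu\|\le\gamma^2\delta\,\frac{\|\varphi\nu\|}{\sqrt k}.
\end{equation}

For $A\in\R^{n\times m}$ with rows $A_i$, let $F(A)=\frac1n\sum_i\ell(y_i,A_i)$, so that $L(W)=F(XW)$. The gradient of $F$ is $(K/n)$-Lipschitz and equals $-\Psi/n$ at $XW^*$. By \eqref{eq:success}, every success satisfies
\begin{equation}\label{eq:smooth}
F(XW+E)-F(XW)\le-\tfrac1n\langle\Psi,E\rangle+O(\gamma^2\delta^2)
\qquad\text{whenever }\|E\|_F\lesssim\gamma\delta\sqrt n .
\end{equation}
For the same reason, $|L(W)-L(W^*)|\lesssim\gamma^2\delta$.

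In the path version, split the range of $L(W)-L(W^*)$ into fixed half-open intervals of length $\gamma^2\delta^2$. This divides the successes into $O(1/\delta)=O(\sqrt n)$ \emph{cells}. Define the \emph{potential} of a success as $V=R(QW)$. In the minimizer version, use a single cell and $V=L(W)+R(QW)$.

\begin{lemma}[exchange]\label{lem:exchange}
Let $(X,\mathbf y,Q)$ and $(X',\mathbf y,Q')$ be successes in the same cell with $XW^*=X'W^*$. Mark the quantities of the second by primes, and let $U=Q'^\top Q$. Then
\[
L'(UW)\le L(W)-\gamma^2\delta^2\quad\Longrightarrow\quad V'<V .
\]
\end{lemma}

\begin{proof}
The first output is $QW=Q'(UW)$. Its loss on the second dataset $(X'Q'^\top,\mathbf y)$ is $L'(UW)$. In the minimizer version, $V'\le L'(UW)+R(QW)<V$.

In the path version we have $L(W^*)=L'(W^*)$, so sharing a cell gives $L'(W')>L(W)-\gamma^2\delta^2\ge L'(UW)$. Since $Q'W'$ lies on the path for the second dataset, $R(QW)>R(Q'W')$.
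\end{proof}

\subsection{Large eigenvalues}

\begin{lemma}\label{lem:large}
In Case I, if $\gamma$ is small enough, each cell has probability at most $e^{-ck}$.
\end{lemma}

\begin{proof}
Here $\varphi$ is the identity on $\R^J$, and $\dim\cM\gtrsim k$.

\emph{Conditioning.} Define the antisymmetric matrix $A=\zeta v^\top-v\zeta^\top$, and let
\[
Z_0=Z-\omega\xi^\top,\qquad Q_0=Q\,e^{\gamma A}.
\]
Then $Z_0\Theta=Z\Theta$, and $\xi$ is independent of $(Z_0,\mathbf y)$. The matrix $Q_0$ is Haar distributed and independent of $(Z,\mathbf y)$. Condition on $Z_0$, $\mathbf y$, $Q_0$ and $\|\xi\|$. This fixes $XW^*$, $\Psi$ and $\omega$. The outcome is now a function of $\xi$, which is uniform on a sphere in $\cM$.

We claim that any two successes $\xi,\xi'$ in the same cell satisfy $\xi^\top\xi'>\|\xi\|^2/2$. The cell then lies in a spherical cap of measure at most $\exp(-\dim\cM/8)$, which proves the lemma. So suppose that $\xi^\top\xi'\le\|\xi\|^2/2$. The matrix in Lemma~\ref{lem:exchange} is $U=e^{\gamma A'}e^{-\gamma A}$.

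\emph{The effect of the rotation.} Let $\mathcal V$ be the space of matrices $H=v\beta^\top+\Gamma M$, where $\beta\in\R^m$ and the columns of $M$ lie in $\cM$. The representation is unique because $v\perp\Gamma\cM$. Put $|H|=\|\beta\|+\|M\|_F/\sqrt k$. For $H\in\mathcal V$,
\[
AH=\|v\|^2\,\Gamma\xi\beta^\top-v\,\zeta^\top\Gamma M\in\mathcal V,\qquad|AH|\le2|H|,
\]
by \eqref{eq:Gamma} and Lemma~\ref{lem:typical}(b). By \eqref{eq:success}, the matrix $AW=\zeta v^\top W-v\zeta^\top W$ lies in $\mathcal V$ and satisfies $|AW-\delta\zeta b^\top|\lesssim\gamma^2\delta$. The same statements hold with $A',\zeta'$ in place of $A,\zeta$ and with the same $W$. Expanding both exponentials gives
\[
UW-W=\gamma\delta(\zeta'-\zeta)b^\top+H,\qquad H\in\mathcal V,\quad|H|\lesssim\gamma^2\delta .
\]

\emph{The change in loss.} Let $E=X'UW-XW=X'(UW-W)+(X'-X)W$. By Lemma~\ref{lem:typical}(a), the first term has Frobenius norm $O(\gamma\delta\sqrt n)$. Since $\Theta^\top(\xi'-\xi)=0$, the second term is
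\[
(X'-X)W=\omega(\xi'-\xi)^\top\Sigma^{1/2}(W-W^*).
\]
Its norm is $O(\sqrt k\,\gamma^2\delta)=O(\gamma^2\delta^2\sqrt n)$, so it contributes $O(\gamma^2\delta^2)$ to $\langle\Psi,E\rangle/n$. Lemma~\ref{lem:typical}(c) gives $|\langle G',H\rangle|\lesssim\delta|H|\lesssim\gamma^2\delta^2$. The remaining term is
\[
\gamma\delta\,(\zeta'-\zeta)^\top G'b=\gamma\delta\,\frac{\|\Psi b\|}{n\sqrt k}\,(\xi'-\xi)^\top\xi'\gtrsim\gamma\delta^2,
\]
because $(\xi'-\xi)^\top\xi'\ge\|\xi\|^2/2\gtrsim k$. By \eqref{eq:smooth}, for small $\gamma$,
\[
L'(UW)-L(W)\le-c\gamma\delta^2+O(\gamma^2\delta^2)\le-\gamma^2\delta^2 .
\]
Lemma~\ref{lem:exchange} gives $V'<V$. Swapping the two outcomes gives $V<V'$, a contradiction.
\end{proof}

\subsection{Small eigenvalues}

In Case II the noise may be spread over many more than $k$ coordinates. We keep the data fixed and use concentration on a subgroup of rotations.

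\begin{lemma}\label{lem:small}
In Case II, if $\gamma$ is small enough, each cell has probability $O(e^{-c\gamma^2k})$.
\end{lemma}

\begin{proof}
Fix data $(X,\mathbf y)$ that satisfy Lemma~\ref{lem:typical}. The cell is then a subset of $O(d)$.

\emph{The subgroup.} Let $q=\zeta-\gamma v$. By the choice of $J$ and Lemma~\ref{lem:typical}(b),
\[
\|\zeta\|^2=\frac1k\sum_{j\in J}\lambda_j^3\xi_j^2\ge\frac{k'}{4\Lambda}\cdot\frac{\|\varphi\xi\|^2}k\gtrsim\frac k\Lambda .
\]
Also $\|\zeta\|_*^2\le2$ by \eqref{eq:Gamma}, and $\zeta\perp v$. Hence
\begin{equation}\label{eq:q}
k/\Lambda\lesssim\|q\|^2\le3,\qquad\|q\|_\Sigma\lesssim1 .
\end{equation}
Let $\cW$ consist of the vectors that are supported on the coordinates of $\sigma_1,\dots,\sigma_p$ and are orthogonal to $q$ and to the columns of $W^*$ and $G$. By \eqref{eq:Lambda}, $\dim\cW\ge p-2m-1\ge p/2$. Let $\mathcal G$ be the special orthogonal group of $\R q\oplus\cW$, acting trivially on the complement.

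Every success satisfies
\begin{equation}\label{eq:Wq}
W^\top q=-\gamma\delta b+O(\gamma^2\delta),\qquad
\|P_{\cW}W\|_F=\|P_{\cW}(W-W^*)\|_F\le\gamma^2\delta/\sqrt{\sigma_p},
\end{equation}
where the first claim follows from \eqref{eq:success}. Fix an orthonormal basis of $\cW$. For each success, at least half of its vectors $u$ satisfy $\|W^\top u\|^2\le4\gamma^4\delta^2/\Lambda$. Since $k$ is large, $\Lambda\ge4$. So there is one basis vector $u$ for which
\[
\mathcal Q:=\{Q\text{ in the cell}:\ \|W^\top u\|\le\gamma^2\delta\}
\]
has at least half the measure of the cell. It remains to bound the measure of $\mathcal Q$.

\emph{A rotation that lowers the loss.} Let $U_0=\exp(uq^\top-qu^\top)\in\mathcal G$ and $\vartheta=\|q\|$. Then
\[
U_0-I=-\frac{1-\cos\vartheta}{\vartheta^2}\,qq^\top+\frac{\sin\vartheta}\vartheta\,(uq^\top-qu^\top)-(1-\cos\vartheta)\,uu^\top,
\]
and $s:=(1-\cos\vartheta)/\vartheta^2\in[3/8,1/2]$. Let $U\in\mathcal G$ satisfy $\|U-U_0\|_F\le\varepsilon:=\gamma\sqrt{k/p}$. For $Q\in\mathcal Q$, the bounds \eqref{eq:Wq}, \eqref{eq:Lambda} and \eqref{eq:q} give in turn
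\[
\|(U-U_0)W\|_F\lesssim\varepsilon\Big(\frac{\gamma\delta}{\|q\|}+\frac{\gamma^2\delta}{\sqrt{\sigma_p}}\Big)
\le\gamma^2\delta\Big(\frac{k/\Lambda}{\|q\|}+\sqrt{k/\Lambda}\Big)\lesssim\gamma^2\delta\|q\| .
\]
The columns of $(U-U_0)W$ lie in $\R q\oplus\cW$. Combining the last two displays,
\[
UW-W=q\beta^\top+H,\qquad\beta=s\gamma\delta b+O(\gamma^2\delta),\qquad\|H\|_F\lesssim\gamma\delta,
\]
where the columns of $H$ lie in $\cW$. In particular $\langle G,H\rangle=0$ and $\|H\|_\Sigma\le\|H\|_F$. Lemma~\ref{lem:typical}(a) gives $\|X(UW-W)\|_F\lesssim\gamma\delta\sqrt n$, and parts (c) and (d) give
\[
\langle G,UW-W\rangle=q^\top G\beta=s\gamma\delta\,\zeta^\top Gb+O(\gamma^2\delta^2)\ge c\gamma\delta^2-O(\gamma^2\delta^2).
\]
By \eqref{eq:smooth}, $L(UW)\le L(W)-\gamma^2\delta^2$ for small $\gamma$. Lemma~\ref{lem:exchange} therefore shows that
\begin{equation}\label{eq:drop}
Q,Q'\in\mathcal Q,\quad Q'^\top Q\in\mathcal G,\quad\|Q'^\top Q-U_0\|_F\le\varepsilon
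\qquad\Longrightarrow\qquad V(Q')<V(Q).
\end{equation}

\emph{Concentration.} Fix $Q_0\in O(d)$, and let $\pi$ be the Haar measure in $\mathcal G$ of the set $\mathcal A=\{O\in\mathcal G:Q_0O\in\mathcal Q\}$. Assume that $\pi>0$, and let $V_0$ be a median of $V(Q_0O)$ over $\mathcal A$. Let $\mathcal A_-$ and $\mathcal A_+$ be the subsets on which $V\le V_0$ and $V\ge V_0$. Each has measure at least $\pi/2$.

For $O\in\mathcal A_-$ and $O'\in\mathcal A_+$, the conclusion of \eqref{eq:drop} fails for $Q=Q_0O$ and $Q'=Q_0O'$. Hence $\|O-O'U_0\|_F>\varepsilon$. So the sets $\mathcal A_-$ and $\mathcal A_+U_0$ are at distance at least $\varepsilon$, and (F2) gives
\[
\pi\le4\exp(-c_0p\varepsilon^2/2)=4\exp(-c_0\gamma^2k/2).
\]
Averaging over a Haar distributed $Q_0$ gives the same bound for the measure of $\mathcal Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
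Fix $\gamma=\gamma(K,m)$ small enough for Lemmas~\ref{lem:large} and~\ref{lem:small}. Consider an outcome whose output lies on the path and has error at most $\gamma^4\delta^2=\gamma^8\Delta/m$. Either it is a success, or it violates Lemma~\ref{lem:insample} or~\ref{lem:typical}. There are $O(\sqrt n)$ cells, so these outcomes have total probability
\[
O\big(\sqrt n\,e^{-c\gamma^2k}\big)=O\big(\sqrt n\,e^{-c\gamma^6n\Delta/m}\big).
\]
In the minimizer version there is one cell, and the factor $\sqrt n$ is absent.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $g(\lambda)=1-(1-\eta\lambda)^t$. We first compare GD and ridge regression with their population versions.

\begin{lemma}[deviation from the population path]\label{lem:deviation}
Let Assumptions~\ref{as:spectrum} and~\ref{as:label} hold. Suppose that $D(\kappa)\le n/16$, $\eta t=1/\kappa$ and $\eta\le1/(9\tr\Sigma)$. If $n$ exceeds a constant, then with probability at least $0.99$,
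\[
\|W^\gd_t-g(\Sigma)W^*\|_\Sigma^2+\|W^\ridge_\kappa-\Phi_\kappa W^*\|_\Sigma^2\lesssim D(\kappa)/n .
\]
\end{lemma}

\begin{proof}
Take $\Sigma$ diagonal and rescale so that $\kappa=1$. Write $D=D(1)$. Let the superscripts $+$ and $-$ denote restriction to the coordinates with $\lambda_j\ge1$ and with $\lambda_j<1$. There are at most $D$ of the former. The Cauchy--Schwarz inequality and Assumption~\ref{as:spectrum} give
\begin{equation}\label{eq:trace}
\tr\Sigma^-\le\sqrt{2nD}+Kn\sqrt{D/(2n)}\lesssim\sqrt{nD}.
\end{equation}

\emph{Operator bounds.} By (F1), an event $\Omega$ of probability $1-O(e^{-n/32})$ ensures that $\eta\|\hS\|\le1$ and that, for all $u$, $\|u^+\|_\Sigma\le2\|u^+\|_{\hS}$ and $\|u^-\|_{\hS}\lesssim\|u\|$. On $\Omega$ we then have
\[
\|u\|_\Sigma\le2\|u\|_{\hS}+2\|u^-\|_{\hS}+\|u\|\lesssim\|u\|_{\hS+I}.
\]
Consequently, for any function $f$ and vector $\nu$, on $\Omega$,
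\begin{align}
\|f(\hS)\nu\|_\Sigma&\lesssim\|(\hS+I)f(\hS)\|\,\|\nu\|_{\Sigma^{-1}},\label{eq:op1}\\
\|f(\hS)\nu\|_\Sigma&\lesssim\|\nu\|_\Sigma+\|\nu\|_{\hS}\quad\text{if }|f(\lambda)-1|\le\min\{1,\lambda\}\text{ on the spectrum of }\hS.\label{eq:op2}
\end{align}
The second bound uses $(\lambda+1)(f(\lambda)-1)^2\le2\lambda$.

\emph{Moment bounds.} For a real function $h(x,y)$, let
\[
\nu(h)=\frac1n\sum_i\big(x_ih(x_i,y_i)-\E[xh]\big).
\]
Independence, the Cauchy--Schwarz inequality and the equivalence of Gaussian moments give
\[
\E\|\nu(h)^+\|_{\Sigma^{-1}}^2+\E\|\nu(h)^-\|_\Sigma^2\lesssim\|h\|_{L^4}^2D/n .
\]
Moreover, $\E\|\nu(h)^-\|_{\hS}^2=\E(x_1^\top\nu(h)^-)^2$. The summands with $i\ne1$ are independent of $x_1$ and contribute $O(\|h\|_{L^4}^2D/n)$. The summand with $i=1$ contributes $O(\|h\|_{L^4}^2(\tr\Sigma^-)^2/n^2)$, which is no larger by \eqref{eq:trace}. Thus
\begin{equation}\label{eq:moments}
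\E\big[\|\nu(h)^+\|_{\Sigma^{-1}}^2+\|\nu(h)^-\|_\Sigma^2+\|\nu(h)^-\|_{\hS}^2\big]\lesssim\|h\|_{L^4}^2D/n .
\end{equation}

\emph{GD.} Fix a column $w^*$ of $W^*$, the matching coordinate $\tau(y)$ of $T(y)$, and the matching column $w_s$ of $W_s^\gd$. Since $\E[x\mid z]=\Sigma W^*z$, Assumption~\ref{as:label} gives $\E[x\tau(y)]=\Sigma w^*$. Put
\[
\bar w_s=\big(I-(I-\eta\Sigma)^s\big)w^*,\qquad h_s=\tau(y)-x^\top\bar w_s,\qquad\nu_s=\nu(h_s).
\]
Subtracting the population recursion from the empirical one gives
\[
w_t-\bar w_t=\eta\sum_{s<t}(I-\eta\hS)^{t-1-s}\nu_s .
\]
We have $\|h_s\|_{L^4}\lesssim1$. For $s<t$ we also have
\[
\|h_s-h_t\|_{L^4}\lesssim\max_{0\le\rho\le1}(\rho^s-\rho^t)\le(t-s)/t .
\]
Split $\nu_s=\nu_s^-+\nu_t^++(\nu_s-\nu_t)^+$, and recall that $\eta=1/t$. For $0\le\lambda\le1/\eta$ and $s<t$,
\[
(\lambda+1)\,\eta\sum_{j<t}(1-\eta\lambda)^j\le2,\qquad
(\lambda+1)\,\eta(1-\eta\lambda)^{t-1-s}\le\frac2{t-s}.
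\]
Apply \eqref{eq:op2} to the first part and \eqref{eq:op1} to the other two. On $\Omega$,
\[
\|w_t-\bar w_t\|_\Sigma\lesssim\frac1t\sum_{s<t}\big(\|\nu_s^-\|_\Sigma+\|\nu_s^-\|_{\hS}\big)+\|\nu_t^+\|_{\Sigma^{-1}}+\sum_{s<t}\frac{\|\nu(h_s-h_t)^+\|_{\Sigma^{-1}}}{t-s}.
\]
By \eqref{eq:moments}, the right side has expectation $O(\sqrt{D/n})$.

\emph{Ridge regression.} The matching column of $W^\ridge_1-\Phi_1W^*$ equals $(\hS+I)^{-1}\nu(h)$ for $h=\tau(y)-x^\top\Phi_1w^*$. Applying \eqref{eq:op1} to $\nu(h)^+$ and \eqref{eq:op2} to $\nu(h)^-$ gives the same bound. To finish, sum over the columns and use Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The zero estimator has error $m$, so we may assume that $\Delta\le1/128$. Let $\Theta=\Sigma^{1/2}W^*$. Any pair $(\kappa,S)$ with value at most $1/4$ in \eqref{eq:Delta} satisfies $\|\Phi_\kappa\|\|S\|\ge1/2$. Since $\|\Phi_\kappa\|^2\le D(\kappa)$, it follows that $\Delta\ge1/(4n)$.

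Choose $(\kappa,S_0)$ with value at most $2\Delta$. Then $\|S_0\|\ge1/2$, so $D(\kappa)\le8n\Delta\le n/16$. Write
\[
\Phi=\Phi_\kappa,\qquad E=\Theta-\Phi\Theta S_0,\qquad B=\Theta^\top\Phi\Theta .
\]

\emph{Part (iii).} We have $BS_0=I-\Theta^\top E$, so $\|(BS_0)^{-1}\|\le2$. Also
\[
B^{-1}=S_0(BS_0)^{-1},\qquad\Phi\Theta B^{-1}-\Theta=-(I-\Theta\Theta^\top)E(BS_0)^{-1}.
\]
Therefore
\begin{equation}\label{eq:B}
\|\Phi\Theta B^{-1}-\Theta\|_F^2+\|B^{-1}\|_F^2D(\kappa)/n\le8\Delta .
\end{equation}
Lemma~\ref{lem:deviation} now gives (iii) with $S=B^{-1}$.

\emph{Part (i).} Choose $\eta$ and $t$ as in Lemma~\ref{lem:deviation}. Define $f$ by $f(\lambda/(\lambda+\kappa))=g(\lambda)$ for $0\le\lambda\le\lambda_1$. With $\rho=\lambda/\kappa\le t$,
\[
f\Big(\frac\rho{1+\rho}\Big)\ge1-e^{-\rho}\ge\frac\rho{1+\rho},\qquad
0\le f'\Big(\frac\rho{1+\rho}\Big)=(1+\rho)^2\Big(1-\frac\rho t\Big)^{t-1}\le(1+\rho)^2e^{1-\rho}\le4 .
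\]
Let $(\beta_i,u_i)$ be the eigenpairs of $B$. The $\beta_i$ lie in the domain of $f$. Take $S=f(B)^{-1}$. Then $\|S\|_F\le\|B^{-1}\|_F$, and
\[
\|g(\Sigma)\Theta S-\Theta\|_F^2=\sum_i\frac{\|(f(\Phi)-f(\beta_i)I)\Theta u_i\|^2}{f(\beta_i)^2}
\le16\sum_i\frac{\|(\Phi-\beta_iI)\Theta u_i\|^2}{\beta_i^2}=16\|\Phi\Theta B^{-1}-\Theta\|_F^2 .
\]
Combine this with \eqref{eq:B} and Lemma~\ref{lem:deviation}.

\emph{Part (ii).} Take $\Sigma$ diagonal and let $\kappa'=\kappa/(2\|S_0\|)$. If $\lambda_j\le\kappa'$, the $j$th row of $E$ has at least half the norm of the $j$th row of $\Theta$. So these rows of $\Theta$ have total squared norm at most $8\Delta$. With $\eta t=(\log n)/\kappa'$ we get
\[
\|g(\Sigma)\Theta-\Theta\|_F^2\le8\Delta+m/n^2\lesssim\Delta,\qquad
D\Big(\frac{\kappa'}{\log n}\Big)\le(2\|S_0\|\log n)^2D(\kappa)\le8n\Delta\log^2n .
\]
If the last bound is at most $n/16$, apply Lemma~\ref{lem:deviation}. Otherwise take $t=0$.
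\end{proof}

\section{Analysis for the power law class}\label{app:power}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Constants may now depend on $a$ and $r$. Assumption~\ref{as:spectrum} holds with the constant $2/(a-1)$. For $n^{-a}\le\kappa\le1$ we have $D(\kappa)\asymp\kappa^{-1/a}$.

\emph{Upper bounds.} For $\eta t=1/\kappa$, the source condition gives
\[
\|(I-g(\Sigma))W^*\|_\Sigma^2\lesssim\sup_{\lambda>0}\lambda^{2r}e^{-2\lambda/\kappa}\lesssim\kappa^{2r},\qquad
\|(I-\Phi_\kappa)W^*\|_\Sigma^2\le\kappa^2\|\Sigma^{-1}W^*\|_\Sigma^2\lesssim\kappa^2 .
\]
Apply Lemma~\ref{lem:deviation} with $\kappa=n^{-a/(1+2ar)}$ for GD, and with $\kappa=\kappa_0:=n^{-a/(1+2a)}$ for ridge regression.

\emph{Lower bound.} Let $\Sigma$ be diagonal, and let the $i$th column of $\Theta=\Sigma^{1/2}W^*$ be $(e_{2i-1}+e_{2i})/\sqrt2$. All rotations of this problem belong to $\mathbb P_{a,r}$.

Let $\phi_j=\lambda_j/(\lambda_j+\kappa)$. For any $S$, the first two entries of the first column of $\Phi_\kappa\Theta S$ are proportional to $(\phi_1,\phi_2)$. So the bias term in \eqref{eq:Delta} is at least
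\[
\frac{(\phi_1-\phi_2)^2}{2(\phi_1^2+\phi_2^2)}\ge\frac14\Big(\frac{\kappa(1-\lambda_2)}{\lambda_2+\kappa}\Big)^2\gtrsim\min\{1,\kappa^2\}.
\]
For $\kappa\ge\kappa_0$ this is $\gtrsim\kappa_0^2$. For $\kappa<\kappa_0$ there are two possibilities. If $\|S\|<1/2$, the bias term is at least $1/4$. Otherwise the variance term is at least $D(\kappa_0)/(4n)\asymp\kappa_0^2$. Hence
\[
\Delta\gtrsim n^{-2a/(1+2a)},\qquad n\Delta\gtrsim n^{1/(1+2a)}.
\]
By Theorem~\ref{thm:lower} and a union bound, there is a $Q$ for which $\min_j\err_{\mu_Q}(\hat W_j)\gtrsim n^{-2a/(1+2a)}$ with probability at least $0.99$.

On the same problem, run GD with $\eta t=(2m)^a\log n$. Its bias is at most $m/n^2$, and Lemma~\ref{lem:deviation} bounds its deviation by $O((\log n)^{1/a}/n)$.
\end{proof}

\end{document}
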